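# Sharp bounds on the failure of spatial sub-additivity for insured losses on convex regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The axiom of spatial sub-additivity states that the risk of the loss per surface unit does not increase when the insured region is enlarged. For variance and powers of Brown–Resnick fields, Koch (2019b) conjectured that it extends from disks and squares to convex regions. We show that it fails on some pair of nested planar convex regions for every stationary cost field with a continuous non-constant covariance function, and we determine how badly it can fail. For such a field, enlarging a convex region to a convex region preserves at least half of the variance reduction due to spatial averaging. For square-integrable functions of a Brown–Resnick field with a power variogram of exponent $\psi\in(0,2]$, this fraction improves to
$$c(\psi)=\frac{16-2^{2-\psi}}{(\psi+3)(\psi+4)},$$
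which is optimal for every damage power and all generalized extreme-value margins giving a finite variance. Finally, we consider non-decreasing integrable functions of Brown–Resnick fields. The same enlargement multiplies the excess of the expected shortfall over the mean by at most $4$, and by at most $2$ if the variogram is isotropic and non-decreasing and both regions are centrally symmetric. Both factors are optimal over these classes of models and over all confidence levels.

**Key words:** Brown–Resnick random field; Convex regions; Dispersion variance; Expected shortfall; Spatial diversification; Spatial risk measures.

**Mathematics Subject Classification (2020):** 52A40; 60D05; 60G60; 60G70; 91G70.

## 1 Introduction

A company insuring against windstorms usually expects to reduce its risk by covering a wider territory. Koch (2017, 2019a) formalized this expectation as the axiom of spatial sub-additivity: if $A\subset B$, the loss per surface unit is no riskier on $B$ than on $A$.

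Koch (2019b) studied the axiom for variance when the cost is a power of a Brown–Resnick field, a natural model for wind damage. Using explicit distance distributions, he established it for nested disks and for nested squares, provided the variogram is isotropic and increasing (his Theorem 5, Point 2). His Remark 2 conjectures that it remains true for convex regions, and possibly for compact ones. The purpose of this paper is to find what can be guaranteed on convex regions.

First, we consider variance. The conjecture is false, and no stationary field with a continuous non-constant covariance function satisfies it. However, for such fields and convex $A\subset B$, the variance reduction achieved on $B$ is at least half of that achieved on $A$ (Theorem 1). Our main result, Theorem 2, gives the exact worst case for each of Koch's finite-variance wind models with a power variogram. It is the fraction $c(\psi)$ above, which depends neither on the margins nor on the damage power. Then we turn to expected shortfall (ES) for non-decreasing integrable damage functions. Theorem 3 gives the optimal factor $4$ for arbitrary variograms, and the optimal factor $2$ for isotropic non-decreasing variograms and centrally symmetric regions.

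The closest earlier result that we know of is geometric. Bonnet et al. (2021) proved that the mean distance between two uniform points of a planar convex body lies between $7/60$ and $1/6$ times its perimeter. Thin rhombi and thin rectangles are extremal, so the mean distance is not monotone under inclusion. We borrow these shapes from them, and the ratio of their constants is $c(1)=7/10$. Moments of the distance, however, only describe the variance on infinitesimal regions. Our lower bounds hold at every scale, which requires a pointwise comparison of characteristic functions and a reverse Hölder inequality for random chords. For ES, we combine the supermodular ordering of Corradini and Strokorb (2024) with an area bound that we prove for the positive John position of Artstein-Avidan and Putterman (2022).

Section 2 presents the risk measures and the cost fields. Section 3 contains the geometric inequalities, which Section 4 applies to variance and ES. Section 5 concludes. We write $\nu$ for Lebesgue measure, $\overset{d}{=}$ for equality in distribution, and $\operatorname{sinc}s=\sin(s)/s$. A tilde over a random variable indicates an independent copy.

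## 2 Spatial risk measures and cost field model

### 2.1 Spatial risk measures

Let $\mathcal A_c$ be the set of compact convex subsets of $\mathbb R^2$ with positive area. For $A\in\mathcal A_c$, let $\mu_A$ be the uniform distribution on $A$, and let $\mathbf X_A$ have distribution $\mu_A$. All random fields are assumed jointly measurable. For a cost field $C$, the normalized loss is $L_N(A,C)=\int C\,\mathrm d\mu_A$. Following Koch (2019b), we set
$$\mathcal R_2(A,C)=\operatorname{Var}(L_N(A,C)),\qquad \mathcal R_{4,\alpha}(A,C)=\mathrm{ES}_\alpha(L_N(A,C)),\quad \alpha\in(0,1).$$
Here $\mathrm{ES}_\alpha(X)$ is the average of the quantiles of $X$ at levels in $(\alpha,1)$. By Rockafellar and Uryasev (2002),
$$\mathrm{ES}_\alpha(X)=\min_{t\in\mathbb R}\Big\{t+\frac{\mathbb E(X-t)_+}{1-\alpha}\Big\}.\tag{1}$$

If $C$ is second-order stationary with covariance function $k$, its *diversification benefit* on $A$ is
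$$\Delta(A,C)=\operatorname{Var}(C(\mathbf 0))-\mathcal R_2(A,C)=\mathbb E\big[k(\mathbf 0)-k(\mathbf X_A-\tilde{\mathbf X}_A)\big].\tag{2}$$
In geostatistics this is the dispersion variance of a point within $A$ (Chilès and Delfiner, 2012). For a stationary integrable field, the *risk loading* is
$$\Lambda_\alpha(A,C)=\mathcal R_{4,\alpha}(A,C)-\mathbb E[C(\mathbf 0)].$$
For $A\subset B$, spatial sub-additivity requires $\Delta(B,C)\ge\Delta(A,C)$ in the case of variance, and $\Lambda_\alpha(B,C)\le\Lambda_\alpha(A,C)$ in the case of ES.

### 2.2 Cost field model

Let $W$ be a centred Gaussian field with stationary increments and variogram $\gamma_W(\mathbf x)=\operatorname{Var}(W(\mathbf x)-W(\mathbf 0))$. Let $Y_i$ be independent copies of $Y=\exp(W-\operatorname{Var}(W)/2)$. Let $(U_i)$ be an independent Poisson process on $(0,\infty)$ with intensity $u^{-2}\,\mathrm du$. The simple Brown–Resnick field is
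$$Z(\mathbf x)=\max_i U_iY_i(\mathbf x).$$
It is stationary with standard Fréchet margins, and the law of $(Z(\mathbf x_i))_{i\le n}$ depends only on the matrix $(\gamma_W(\mathbf x_i-\mathbf x_j))_{i,j}$ (Kabluchko et al., 2009). The power variograms are
$$\gamma_W(\mathbf x)=(\mathbf x^\top\Sigma^{-1}\mathbf x)^{\psi/2},\qquad \psi\in(0,2],\tag{3}$$
where $\Sigma$ is positive definite. The case $\psi=2$ is the Smith field.

We consider cost fields $C=D(Z)$. The wind model of Koch (2019b), with generalized extreme-value (GEV) parameters $\eta\in\mathbb R$, $\tau>0$, $\xi\in\mathbb R$ and an integer power $\beta\ge1$, corresponds to
$$D(z)=\Big(\eta+\tau\,\frac{z^\xi-1}{\xi}\Big)^\beta,\tag{4}$$
where the fraction means $\log z$ if $\xi=0$. The variance is finite exactly when $\beta\xi<1/2$.

Our results on variance do not require $D$ to be monotone, whereas those on ES do. To apply the latter with an even $\beta$, one replaces the GEV wind speed in (4) by its positive part.

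## 3 Inequalities for planar convex regions

### 3.1 Projections

For $A\in\mathcal A_c$ and $\mathbf u\ne\mathbf 0$, the density of $\langle\mathbf u,\mathbf X_A\rangle$ is concave on its support. Two concave densities on $[-1/2,1/2]$ play a special role: the uniform one and $f_0(x)=2-4|x|$. The corresponding values of $\mathbb E|X-\tilde X|^\psi$ are
$$u_\psi=\frac{2}{(\psi+1)(\psi+2)},\qquad t_\psi=\frac{32-2^{3-\psi}}{(\psi+1)(\psi+2)(\psi+3)(\psi+4)}.$$
The second follows by integrating by parts twice in each variable, since $f_0''=4(\delta_{-1/2}-2\delta_0+\delta_{1/2})$. Thus $c(\psi)=t_\psi/u_\psi$.

For $\varepsilon\in(0,1)$, consider the rectangle and the rhombus
$$A_\varepsilon=\big\{2|x_1|\le1-\varepsilon,\ 2|x_2|\le\varepsilon^2\big\}\ \subset\ B_\varepsilon=\big\{2|x_1|+2|x_2|/\varepsilon\le1\big\}.\tag{5}$$
As $\varepsilon\to0$, the measures $\mu_{A_\varepsilon}$ and $\mu_{B_\varepsilon}$ converge weakly to the distributions on the first axis having the uniform density and the density $f_0$, respectively.

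For $\psi=1$, Point 1 of the next lemma is due to Bonnet et al. (2021), whom we follow in using rearrangement.

**Lemma 1.** *Let $X$ have a density $f$ that is concave on $[a,b]$ and zero elsewhere, and let $S=X-\tilde X$. Then:*

1. *For all $\psi\in(0,2]$, $\ t_\psi(b-a)^\psi\le\mathbb E|S|^\psi\le u_\psi(b-a)^\psi$.*
2. *$\mathbb E S^4\le\frac{27}{10}(\mathbb ES^2)^2$.*
3. *$|S|\overset d=UR$, where $U$ is uniform on $[0,1]$, $R\ge0$ is independent of $U$, $\mathbb ER^2=3\,\mathbb ES^2$ and $\mathbb ER^4\le\frac32(\mathbb ER^2)^2$.*

*Proof.* 1. We may take $[a,b]=[-1/2,1/2]$. Let $f^*$ be the symmetric decreasing rearrangement of $f$, which is concave on the same interval. By Riesz's rearrangement inequality, replacing $f$ by $f^*$ does not decrease $\mathbb P(|S|\le r)$ for any $r>0$.

On $[0,1/2]$, the function $f^*-f_0$ is concave, has integral zero and is non-negative at $1/2$. It is therefore first non-positive and then non-negative, so $|X|$ is stochastically larger under $f^*$ than under $f_0$. If $V$ has a symmetric unimodal density, $\mathbb P(|x-V|\le r)$ is a non-increasing function of $|x|$. Hence replacing $f^*$ by $f_0$, first for $X$ and then for $\tilde X$, does not decrease $\mathbb P(|S|\le r)$ either. This gives the lower bound.

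Now let $V$ be uniform on $[-1/2,1/2]$ and independent of $X$. The function $\mathbb E|x-V|^\psi$ is even and increases with $|x|$, while the even part of $f$ is non-increasing in $|x|$. Chebyshev's integral inequality gives $\mathbb E|X-V|^\psi\le u_\psi$. Since $|x|^\psi$ is conditionally negative definite,
$$\mathbb E|S|^\psi\le2\,\mathbb E|X-V|^\psi-\mathbb E|V-\tilde V|^\psi\le u_\psi.$$

2. Translate so that $\mathbb EX=0$. The function $f$ is the sum of a non-negative affine function and the integral of the Green function of $[a,b]$ against the measure $-f''$. It is thus a mixture of triangular densities with base $[a,b]$ and a random apex $\Theta\in[a,b]$. Given $\Theta$, the law of $X$ is that of $aV_1+bV_2+\Theta V_3$, with $(V_1,V_2,V_3)$ uniform on the standard simplex. Consequently
$$\binom{n+2}{2}\mathbb EX^n=\mathbb E\,h_n(a,b,\Theta),$$
where $h_n$ is the sum of all monomials of degree $n$.

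The case $n=1$ gives $t:=\mathbb E\Theta=-(a+b)$. With $\delta=\Theta-t$ and $H=t^2-ab$, expansion yields
$$\begin{aligned}
h_2&=H+t\delta+\delta^2,\\
h_4&=H^2+2t^3\delta+(H+3t^2)\delta^2+3t\delta^3+\delta^4,\\
(\Theta-a)(b-\Theta)&=H-3t^2-3t\delta-\delta^2.
\end{aligned}$$
As $\mathbb E\delta=0$, we obtain
$$36(\mathbb EX^2)^2-15\,\mathbb EX^4=(\mathbb E\delta^2)^2+\mathbb E\big[\delta^2(\Theta-a)(b-\Theta)\big]\ge0.$$
The claim follows from $\mathbb ES^4=2\,\mathbb EX^4+6(\mathbb EX^2)^2$ and $\mathbb ES^2=2\,\mathbb EX^2$.

3. The density of $S$ is even and log-concave, so that of $|S|$ is non-increasing. It is therefore a mixture of uniform densities on intervals $[0,R]$. Then $\mathbb ER^2=3\,\mathbb ES^2$ and $\mathbb ER^4=5\,\mathbb ES^4$, and Point 2 applies. ∎

### 3.2 Random chords

The planar Blaschke–Petkantschin formula (Schneider and Weil, 2008, Section 7.2) reads $\mathrm d\mathbf x\,\mathrm d\mathbf y=|s-t|\,\mathrm ds\,\mathrm dt\,\mathrm dg$. Here $g$ is the line through $\mathbf x$ and $\mathbf y$, the numbers $s,t$ are their coordinates on it, and $\mathrm dg$ is the invariant measure on lines. If $\ell(g)$ is the length of $A\cap g$, it gives, for measurable $h\ge0$,
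$$\mathbb E\,h(\|\mathbf X_A-\tilde{\mathbf X}_A\|)=\int\frac{\ell(g)^3}{3\nu(A)^2}\int_0^1h(r\ell(g))\,6r(1-r)\,\mathrm dr\,\mathrm dg.$$
In other words,
$$\|\mathbf X_A-\tilde{\mathbf X}_A\|\overset d=\ell_A\,Q,\qquad \mathbb EQ^p=\frac6{(p+2)(p+3)}.\tag{6}$$
The variable $\ell_A>0$ is the length of a random chord, and $Q$ is independent of it with density $6r(1-r)$ on $[0,1]$. The law of $Q$ does not depend on $A$.

The proof of Theorem 2 rests on the fact that the next two inequalities hold with the same constant.

**Proposition 1.** *Let $\psi\in(0,2]$ and $A,B\in\mathcal A_c$ with $A\subset B$. Then*
$$\mathbb E\ell_B^\psi\ge c(\psi)\,\mathbb E\ell_A^\psi,\tag{7}$$
$$(\mathbb E\ell_B^\psi)^2\ge c(\psi)\,\mathbb E\ell_B^{2\psi}.\tag{8}$$

*Proof.* There is a constant $a_\psi>0$ such that
$$\|\mathbf x\|^\psi=a_\psi\int_{\|\mathbf u\|=1}|\langle\mathbf u,\mathbf x\rangle|^\psi\,\mathrm d\mathbf u.\tag{9}$$
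In every direction, $B$ is at least as wide as $A$. Thus Lemma 1, Point 1, together with (9) and (6), gives (7).

For a bounded positive random variable $V$, write $\rho(V)=\mathbb EV^{2\psi}/(\mathbb EV^\psi)^2$. This quantity is scale-invariant and multiplicative over independent factors. We must show that $c(\psi)\rho(\ell_B)\le1$. Fix a unit vector $\mathbf u$ and let $S=\langle\mathbf u,\mathbf X_B-\tilde{\mathbf X}_B\rangle$. We bound $\rho(|S|)$ in two ways.

The first bound is an instance of the inequality of Berwald (1947), and we recall the argument. By Brunn's theorem applied to $B\times B\subset\mathbb R^4$, the density $p$ of $|S|$ has a concave cube root on its support. Choose $a>0$ such that the density $p_0(r)=4a^{-4}(a-r)_+^3$ on $[0,\infty)$ has the same $\psi$-th moment as $p$. Since $p_0^{1/3}$ is convex, either $p=p_0$ almost everywhere or $\{p>p_0\}$ is an interval, with endpoints $r_1,r_2$. In the latter case
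$$(r^\psi-r_1^\psi)(r^\psi-r_2^\psi)(p(r)-p_0(r))\le0\qquad\text{for all }r\ge 0.$$
Integration shows that the $2\psi$-th moment of $p$ is at most that of $p_0$. Hence
$$\rho(|S|)\le\frac{\prod_{j=1}^4(\psi+j)^2}{24\prod_{j=1}^4(2\psi+j)}.\tag{10}$$

For the second bound, write $|S|\overset d=UR$ as in Lemma 1. The convexity of $s\mapsto\log\mathbb ER^s$ implies that $\mathbb ER^{2s}/(\mathbb ER^s)^2$ is non-decreasing in $s>0$. Thus $\rho(R)\le3/2$, and
$$\rho(|S|)\le\frac32\cdot\frac{(\psi+1)^2}{2\psi+1}.\tag{11}$$

By (9) and Minkowski's integral inequality in $L^2$, both bounds also hold for $\rho(\|\mathbf X_B-\tilde{\mathbf X}_B\|)=\rho(\ell_B)\rho(Q)$. Moreover,
$$\rho(Q)=\frac{(\psi+2)^2(\psi+3)^2}{6(2\psi+2)(2\psi+3)}.$$

*Case $0<\psi\le1.6$.* By (10),
$$c(\psi)\rho(\ell_B)\le\frac{(4-2^{-\psi})(\psi+1)^2(\psi+4)}{2(2\psi+1)(\psi+2)(\psi+3)}.$$
The right-hand side is at most $1$ if and only if $2^\psi(2\psi^2+2\psi+4)\le(\psi+1)^2(\psi+4)$. Since $2^{1.6}<3.048$, convexity gives $2^\psi\le1+1.28\psi$ on $[0,1.6]$. Finally,
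$$(\psi+1)^2(\psi+4)-(1+1.28\psi)(2\psi^2+2\psi+4)=\psi\,(1.88+1.44\psi-1.56\psi^2),$$
and the last factor is concave and positive at both $0$ and $1.6$.

*Case $1.6\le\psi\le2$.* By (11) and $16-2^{2-\psi}\le15$,
$$c(\psi)\rho(\ell_B)\le\frac{270(\psi+1)^3(2\psi+3)}{(2\psi+1)(\psi+2)^2(\psi+3)^3(\psi+4)}.$$
At $\psi=1.6$, the numerator is below $29423$ and the denominator exceeds $29669$. On $[1.6,2]$, the logarithmic derivative of the numerator is at most $3/2.6+2/6.2<3/2$. That of the denominator is at least $2/5+2/4+3/5+1/6=5/3$. The ratio therefore stays below $1$. ∎

### 3.3 Contractions between symmetric regions

The following result will be used for ES. The maximization over positive-definite matrices and its optimality condition are those of Artstein-Avidan and Putterman (2022).

**Proposition 2.** *Let $A\subset B$ be elements of $\mathcal A_c$, both symmetric about the origin. There is a symmetric matrix $P$ with eigenvalues in $(0,1]$ such that $PB\subset A$ and $\nu(PB)\ge\nu(A)/2$.*

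*Proof.* Let $P$ maximize the determinant over the compact set of symmetric positive semi-definite matrices satisfying $PB\subset A$. Small multiples of the identity are admissible, so $\det P>0$. Since $P^nB\subset B$ for all $n$, the eigenvalues of $P$ are at most $1$.

The constraint means that $\langle P\mathbf x,\mathbf u\rangle\le1$ for all $\mathbf x\in B$ and all $\mathbf u$ in the polar body of $A$. Call $(\mathbf x,\mathbf u)$ a contact pair when equality holds; then $\mathbf x\in\partial B$. The symmetric parts of the matrices $\mathbf x\mathbf u^\top$, over all contact pairs, form a non-empty compact subset of the affine plane $\{T=T^\top:\operatorname{tr}(PT)=1\}$.

The convex hull of this set contains $P^{-1}/2$. Otherwise, strict separation followed by subtraction of a multiple of $P$ would give a symmetric $H$ with $\operatorname{tr}(HP^{-1})>0>\langle H\mathbf x,\mathbf u\rangle$ for all contact pairs. For small $\varepsilon>0$, the matrix $P+\varepsilon H$ would be admissible by compactness and would have a larger determinant.

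By Carathéodory's theorem, there are three contact pairs and weights $\theta_i\ge0$ with sum $2$ such that $M=\sum_{i=1}^3\theta_i\mathbf x_i\mathbf u_i^\top$ has symmetric part $P^{-1}$. The determinant of a $2\times2$ matrix is at least that of its symmetric part. The Cauchy–Binet formula therefore gives
$$\frac1{\det P}\le\sum_{i<j}\theta_i\theta_j\det(\mathbf x_i,\mathbf x_j)\det(\mathbf u_i,\mathbf u_j)\le\frac4{\nu(A)}\sum_{i<j}\theta_i\theta_jd_{ij},\tag{12}$$
where $d_{ij}=|\det(\mathbf x_i,\mathbf x_j)|$. The second inequality holds because $A$ lies in the set $\{|\langle\cdot,\mathbf u_i\rangle|\le1,\ |\langle\cdot,\mathbf u_j\rangle|\le1\}$, whose area is $4/|\det(\mathbf u_i,\mathbf u_j)|$.

For suitable signs, $d_{23}\mathbf x_1\pm d_{13}\mathbf x_2\pm d_{12}\mathbf x_3=\mathbf 0$. The $\mathbf x_i$ are unit vectors of the norm with unit ball $B$, so the $d_{ij}$ satisfy the triangle inequalities. Hence $d_{ij}=p_i+p_j$ for some $p_1,p_2,p_3\ge0$.

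Taken in cyclic order, the six points $\pm\mathbf x_i$ form with the origin six triangles in $B$ with disjoint interiors. Their total area is $d_{12}+d_{13}+d_{23}=2\sum_ip_i$. Consequently,
$$\sum_{i<j}\theta_i\theta_jd_{ij}=\sum_ip_i\theta_i(2-\theta_i)\le\sum_ip_i\le\frac{\nu(B)}2.$$
Substituting in (12) yields $\nu(B)\det P\ge\nu(A)/2$. ∎

## 4 Spatial risk measures on nested convex regions

### 4.1 Spatial risk measures associated with variance

#### 4.1.1 Stationary cost fields

**Theorem 1.** *Let $C$ be a second-order stationary field on $\mathbb R^2$ with a continuous non-constant covariance function. Then:*

1. *There are a rectangle $A$ and a rhombus $B\supset A$ such that $\mathcal R_2(B,C)>\mathcal R_2(A,C)$.*
2. *For all $A,B\in\mathcal A_c$ with $A\subset B$, we have $\Delta(B,C)\ge\frac12\Delta(A,C)$. Equivalently,*
$$\mathcal R_2(B,C)\le\tfrac12\mathcal R_2(A,C)+\tfrac12\operatorname{Var}(C(\mathbf 0)).$$

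*Proof.* By Bochner's theorem, $k(\mathbf x)=\int\cos\langle\boldsymbol\omega,\mathbf x\rangle\,F(\mathrm d\boldsymbol\omega)$ for a finite measure $F$. If $\hat\mu_A$ is the characteristic function of $\mu_A$, then
$$\mathcal R_2(A,C)=\int|\hat\mu_A|^2\,\mathrm dF,\qquad\Delta(A,C)=\int(1-|\hat\mu_A|^2)\,\mathrm dF.$$

1. As $k$ is not constant, we may exchange the axes if necessary so that $F(\{\omega_1\ne0\})>0$. For the regions (5) and $\lambda>0$,
$$J(\lambda):=\lim_{\varepsilon\to0}\big[\mathcal R_2(\lambda B_\varepsilon,C)-\mathcal R_2(\lambda A_\varepsilon,C)\big]=\int j(\lambda\omega_1)\,F(\mathrm d\boldsymbol\omega),$$
where $j(s)=\operatorname{sinc}^4(s/4)-\operatorname{sinc}^2(s/2)=O(\min\{s^2,s^{-2}\})$. For $0<\psi<2$, the definitions of $u_\psi$ and $t_\psi$ give
$$\int_0^\infty\frac{j(s)}{s^{1+\psi}}\,\mathrm ds=(u_\psi-t_\psi)\int_0^\infty\frac{1-\cos s}{s^{1+\psi}}\,\mathrm ds.$$
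The last integral is asymptotic to $1/\psi$ as $\psi\to0$. Hence $\int_0^\infty j(s)\,\mathrm ds/s=-c'(0)=(7-4\log2)/12$. By Fubini's theorem,
$$\int_0^\infty J(\lambda)\,\frac{\mathrm d\lambda}\lambda=\frac{7-4\log2}{12}\,F(\{\omega_1\ne0\})>0.$$
So $J(\lambda)>0$ for some $\lambda$, and it remains to take $\varepsilon$ small.

2. It suffices to show that, for each $\boldsymbol\omega\ne\mathbf 0$,
$$1-|\hat\mu_B(\boldsymbol\omega)|^2\ge\tfrac12\big(1-|\hat\mu_A(\boldsymbol\omega)|^2\big).\tag{13}$$
Let $S=\langle\boldsymbol\omega,\mathbf X_B-\tilde{\mathbf X}_B\rangle$ and $v=\operatorname{Var}\langle\boldsymbol\omega,\mathbf X_B\rangle=\mathbb ES^2/2$. The left-hand side of (13) is $\mathbb E[1-\cos S]$. Lemma 1, Point 1, with $\psi=2$, gives $\operatorname{Var}\langle\boldsymbol\omega,\mathbf X_A\rangle\le2v$.

Suppose that $v\le1$. Centring $\mathbf X_A$ and using $\cos s\ge1-s^2/2$ yields $|\hat\mu_A(\boldsymbol\omega)|\ge1-v$. The right-hand side of (13) is thus at most $v-v^2/2$. On the other hand, Lemma 1, Point 2, gives
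$$\mathbb E[1-\cos S]\ge\frac{\mathbb ES^2}2-\frac{\mathbb ES^4}{24}\ge v-\frac9{20}v^2,$$
which proves (13).

Suppose now that $v>1$. With $R$ as in Lemma 1, we have $\mathbb E[1-\cos S]=\mathbb E[1-\operatorname{sinc}R]$, $\mathbb ER^2=6v$ and $\mathbb ER^4\le54v^2$. Define $h(y)=y/6-y^2/120$ for $0\le y\le10$, and $h(y)=5/6$ for $y\ge10$. This function is non-decreasing and is everywhere at least $y/6-y^2/120$.

Moreover, $1-\operatorname{sinc}r\ge h(r^2)$. This is Taylor's inequality if $r\le\sqrt{10}$, and it follows from $\operatorname{sinc}r\le1/(2\pi)<1/6$ if $r\ge\sqrt{10}>\pi$. Therefore
$$\mathbb E[1-\cos S]\ge\mathbb E\,h(R^2/v)\ge1-\frac{54}{120}>\frac12,$$
which again implies (13). ∎

**Remark 1.** The larger region must be convex in Point 2. Choose the first axis and $\lambda$ so that $k(\cdot,0)$ is not constant on $[0,\lambda]$. Take $A=[0,\lambda]\times[0,\varepsilon^3]$ and $B=A\cup[0,\varepsilon]^2$. As $\varepsilon\to0$, the uniform distribution on $B$ converges to a point mass. Thus $\Delta(B,C)\to0$, while $\Delta(A,C)$ has a positive limit.

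**Remark 2.** The failure in Point 1 is not confined to regions of small diameter. Suppose that $k(\cdot,0)$ is integrable with a non-zero integral. For a bounded density $f$, as $\lambda\to\infty$,
$$\lambda\iint k(\lambda(x-y),0)f(x)f(y)\,\mathrm dx\,\mathrm dy\to\int k(s,0)\,\mathrm ds\int f^2 .$$
Letting $\varepsilon\to0$ and then $\lambda\to\infty$, the ratio $\mathcal R_2(\lambda B_\varepsilon,C)/\mathcal R_2(\lambda A_\varepsilon,C)$ therefore tends to $\int f_0^2=4/3$.

#### 4.1.2 Functions of Brown–Resnick fields

We first need a structural property of the covariance.

**Lemma 2.** *Let $D$ be measurable with $\mathbb E[D(Z(\mathbf 0))^2]<\infty$. There is a finite measure $m$ on $(0,\infty)$, depending only on $D$, such that the covariance function of $D(Z)$ satisfies*
$$k(\mathbf 0)-k(\mathbf x)=G(\gamma_W(\mathbf x)),\qquad G(t)=\int(1-e^{-st})\,m(\mathrm ds).\tag{14}$$
*If $D$ is given by (4) with $\beta\xi<1/2$, then $0<G'(0)<\infty$.*

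*Proof.* We have $k(\mathbf x)=k_0(\gamma_W(\mathbf x))$ for a function $k_0$ depending only on $D$. The Smith field on $\mathbb R^n$ with variogram $\|\mathbf x\|^2$ shows that $k_0(\|\mathbf x\|^2)$ is positive definite for every $n$. It is also continuous. This is clear for bounded continuous $D$, because the Smith field has continuous paths, and the general case follows by approximating $D$ in $L^2$ of the Fréchet law.

By Schoenberg (1938), a continuous radial function that is positive definite in every dimension is a mixture of the functions $e^{-s\|\mathbf x\|^2}$, $s\ge0$. This proves (14), and $G'(0)=\int s\,m(\mathrm ds)$ by monotone convergence.

Now let $D$ be given by (4). Write the Smith process on $\mathbb R$ as $Z(x)=\max_iU_i\phi(x-y_i)$, where $\phi$ is the standard Gaussian density and $(U_i,y_i)$ is a Poisson process with intensity $u^{-2}\,\mathrm du\,\mathrm dy$. On a compact interval, only finitely many indices attain the maximum. Hence $D(Z(\cdot))$ is locally Lipschitz. Its derivative is almost everywhere $-Z(x)D'(Z(x))N(x)$, where $N(x)=x-y_i$ for the maximizing index $i$.

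For fixed $x$, the points $(U_i\phi(x-y_i),\,x-y_i)$ form a Poisson process with intensity $z^{-2}\,\mathrm dz\,\phi(y)\,\mathrm dy$. So $N(x)$ is standard Gaussian and independent of $Z(x)$. By the Cauchy–Schwarz inequality,
$$2G(h^2)=\mathbb E\big[(D(Z(h))-D(Z(0)))^2\big]\le h^2\,\mathbb E\big[(Z(0)D'(Z(0)))^2\big].$$
If $\xi\ne0$, then $|zD'(z)|$ is at most a multiple of $z^\xi+z^{\beta\xi}$. If $\xi=0$, then $zD'(z)$ is a polynomial in $\log z$. Since $\mathbb EZ(0)^p<\infty$ for all $p<1$, we obtain $G'(0)<\infty$.

Finally, $G'(0)=0$ would force $D(Z(h))=D(Z(0))$ almost surely for every $h$. This is impossible, because $D$ is continuous and non-constant, and $Z(0)$ and $Z(h)$ become independent as $h\to\infty$. ∎

We can now state the main result.

**Theorem 2.** *Let $Z$ be the simple Brown–Resnick field on $\mathbb R^2$ with variogram (3), and let $C=D(Z)$ have finite variance. Then:*

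1. *For all $A,B\in\mathcal A_c$ with $A\subset B$,*
$$\Delta(B,C)\ge c(\psi)\,\Delta(A,C),\qquad c(\psi)=\frac{16-2^{2-\psi}}{(\psi+3)(\psi+4)}.$$
2. *If $D$ is given by (4), for any parameters with $\beta\xi<1/2$, then*
$$\inf\Big\{\frac{\Delta(B,C)}{\Delta(A,C)}:\ A,B\in\mathcal A_c,\ A\subset B\Big\}=c(\psi).$$

*In particular, since $c(2)=1/2$, the constant in Theorem 1 is optimal.*

*Proof.* A linear change of coordinates preserves convexity, inclusion and uniform distributions. We may thus assume that $\gamma_W(\mathbf x)=\|\mathbf x\|^\psi$. Write $c=c(\psi)$.

1. Let $\bar G(t)=\mathbb E\,G(tQ^\psi)$, with $Q$ as in (6). By (2), (6) and (14),
$$\Delta(K,C)=\mathbb E\,\bar G(\ell_K^\psi),\qquad K\in\mathcal A_c.$$
Like $G$, the function $\bar G$ is a mixture of the functions $1-e^{-st}$, so it is non-decreasing and concave. Since $(1-e^{-st})/t=\int_0^se^{-rt}\,\mathrm dr$, the function $\varphi(t)=\bar G(t)/t$ is non-increasing and convex.

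Put $e_K=\mathbb E\ell_K^\psi$. Apply Jensen's inequality under the probability with density $\ell_B^\psi/e_B$, and then (8):
$$\Delta(B,C)=\mathbb E\big[\ell_B^\psi\,\varphi(\ell_B^\psi)\big]\ge e_B\,\varphi\Big(\frac{\mathbb E\ell_B^{2\psi}}{e_B}\Big)\ge e_B\,\varphi\Big(\frac{e_B}c\Big)=c\,\bar G\Big(\frac{e_B}c\Big).$$
By (7) and the concavity of $\bar G$,
$$\bar G(e_B/c)\ge\bar G(e_A)\ge\mathbb E\,\bar G(\ell_A^\psi)=\Delta(A,C).$$

2. By Lemma 2, $0<G(t)\le G'(0)\,t$ for $t>0$. Hence $\Delta(K,C)>0$ for every $K\in\mathcal A_c$, and dominated convergence gives
$$\lim_{\lambda\to0}\lambda^{-\psi}\Delta(\lambda K,C)=G'(0)\,\mathbb E\|\mathbf X_K-\tilde{\mathbf X}_K\|^\psi.$$
For the regions (5), it follows that
$$\lim_{\varepsilon\to0}\lim_{\lambda\to0}\frac{\Delta(\lambda B_\varepsilon,C)}{\Delta(\lambda A_\varepsilon,C)}=\frac{t_\psi}{u_\psi}=c.$$
Together with Point 1, this proves the claim. ∎

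For the values $\psi=0.5$, $1$, $1.5$ and $2$ used in the numerical study of Koch (2019b), the fraction $c(\psi)$ is approximately $0.836$, $0.7$, $0.589$ and $0.5$.

**Remark 3.** The proof of Point 1 uses only (14). It therefore applies to every stationary field whose covariance is a continuous, completely monotone function of $\|\mathbf x\|^\psi$, such as the powered exponential model.

### 4.2 Spatial risk measures associated with expected shortfall

Let $D$ be non-decreasing and $C=D(Z)$ integrable, and put $\bar C=C-\mathbb E[C(\mathbf 0)]$. For a finite measure $\mu$ on $\mathbb R^2$, write $\Lambda(\mu)=\mathrm{ES}_\alpha(\int\bar C\,\mathrm d\mu)$. This functional is positively homogeneous, and $\Lambda(\mu_A)=\Lambda_\alpha(A,C)$.

We use two known facts. First, max-stable vectors are associated: non-decreasing functions of such a vector have a non-negative covariance (Marshall and Olkin, 1983). Second, decreasing the entries of the variogram matrix of a Brown–Resnick vector does not decrease the expectation of any supermodular function of it, provided the expectations exist (Corradini and Strokorb, 2024, Section 4).

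**Lemma 3.** *The functional $\Lambda$ has the following properties.*

1. *If $\mu\le\mu'$, then $\Lambda(\mu)\le\Lambda(\mu')$.*
2. *If $T$ is affine and $\gamma_W(T\mathbf x-T\mathbf y)\le\gamma_W(\mathbf x-\mathbf y)$ for all $\mathbf x,\mathbf y$, then $\Lambda(\mu)\le\Lambda(\mu\circ T^{-1})$.*
3. *If $\mu'$ is a probability mixture of translates of $\mu$, then $\Lambda(\mu')\le\Lambda(\mu)$.*

*Proof.* By (1), it suffices to compare the quantities $\mathbb E(\int\bar C\,\mathrm d\mu-t)_+$ for every $t$. Point 3 then follows from Jensen's inequality and stationarity.

If the points $\mathbf x_i$ are sampled independently from a probability measure, independently of $C$, then $n^{-1}\sum_{i\le n}\bar C(\mathbf x_i)$ converges in $L^1$ to the corresponding integral. This follows from the law of large numbers given $C$ and from uniform integrability. We may therefore assume that $\mu$, and also $\mu'-\mu$ in Point 1, have finite support.

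For Point 1, let $X=\int\bar C\,\mathrm d\mu$ and $V=\int\bar C\,\mathrm d(\mu'-\mu)$. Then
$$\mathbb E(X+V-t)_+\ge\mathbb E(X-t)_++\mathbb E[V\mathbf 1_{\{X>t\}}].$$
Since $V$ is centred, the last term is a covariance, which is non-negative by association.

For Point 2, note that $\mathbf z\mapsto(\sum_iw_iD(z_i)-t)_+$ is supermodular when all $w_i\ge0$. It remains to compare the vectors $(Z(\mathbf x_i))_i$ and $(Z(T\mathbf x_i))_i$ by the second fact above. ∎

The examples rely on the tail behaviour of spatial integrals, as studied by Coles and Tawn (1996) and Ferreira et al. (2012). We prove the special case that we need, in which $D$ is (4) with $\beta=\eta=1$ and $\tau=\xi=1/q$.

**Lemma 4.** *Let $W$ have continuous paths, let $q\ge2$ be an integer, and let $C=Z^{1/q}$. For $A,B\in\mathcal A_c$,*
$$\lim_{\alpha\to1}\frac{\Lambda_\alpha(B,C)}{\Lambda_\alpha(A,C)}=\Big(\frac{I_q(B)}{I_q(A)}\Big)^{1/q},$$
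*where*
$$I_q(A)=\int\exp\Big(-\frac1{2q^2}\sum_{i<j}\gamma_W(\mathbf x_i-\mathbf x_j)\Big)\prod_{i=1}^q\mu_A(\mathrm d\mathbf x_i).$$

*Proof.* Let $V_i=\int(U_iY_i)^{1/q}\,\mathrm d\mu_A$. The Gaussian moment formula gives $\mathbb E(\int Y^{1/q}\,\mathrm d\mu_A)^q=I_q(A)$. The number of $i$ with $V_i>t$ is therefore Poisson with mean $I_q(A)t^{-q}$.

Fix $\varepsilon\in(0,1)$. By Fernique's theorem, $\mathbb E\sup_AY<\infty$. So the number of $i$ with $\sup_AU_iY_i>(\varepsilon t)^q$ is Poisson with mean $O(t^{-q})$. Outside an event of probability $O(t^{-2q})$, there is at most one such index, and then
$$\max_iV_i\le L_N(A,C)\le\max_iV_i+\varepsilon t.$$
As $\varepsilon$ is arbitrary, $\mathbb P(L_N(A,C)>t)\sim I_q(A)t^{-q}$ as $t\to\infty$. Inverting this relation and averaging the quantiles gives
$$\Lambda_\alpha(A,C)\sim\frac q{q-1}\Big(\frac{I_q(A)}{1-\alpha}\Big)^{1/q},\qquad\alpha\to1.$$
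The same holds for $B$. ∎

**Theorem 3.** *Let $Z$ be a simple Brown–Resnick field on $\mathbb R^2$, let $D$ be non-decreasing with $C=D(Z)$ integrable, and let $\alpha\in(0,1)$. Let $A,B\in\mathcal A_c$ with $A\subset B$. Then:*

1. *We have $\Lambda_\alpha(B,C)\le4\,\Lambda_\alpha(A,C)$. No smaller constant is valid for all variograms, all $D$ and all $\alpha$, even when $A$ and $B$ are squares.*
2. *If $\gamma_W$ is a non-decreasing function of $\|\mathbf x\|$, and each of $A$ and $B$ has a centre of symmetry, then $\Lambda_\alpha(B,C)\le2\,\Lambda_\alpha(A,C)$. For each variogram $\|\mathbf x\|^\psi$, $\psi\in(0,2]$, no smaller constant is valid for all such regions, all $D$ and all $\alpha$.*

*Proof.* 1. We use a standard fractional covering argument (e.g., Naszódi, 2009). Let $\mu$ be the law of $2\mathbf X_B-\mathbf X_A$, the two points being independent. For $\mathbf x\in B$, convexity gives $(\mathbf x+\mathbf X_A)/2\in B$ almost surely, so the density of $\mu$ at $\mathbf x$ is $1/(4\nu(B))$. Hence $\mu_B\le4\mu$. Moreover, $\mu$ is a mixture of translates of $\mu_{-A}$, and $\gamma_W$ is even. Lemma 3 yields
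$$\Lambda(\mu_B)\le4\Lambda(\mu)\le4\Lambda(\mu_{-A})\le4\Lambda(\mu_A).$$

For optimality, take $A=[0,1]^2$ and $B=[0,1+\varepsilon]^2$ with $0<\varepsilon<1$. Let $C=Z^{1/q}$ and
$$\gamma_W(\mathbf x)=\kappa\,(2-\cos2\pi x_1-\cos2\pi x_2),\qquad\kappa>0,$$
which is the variogram of a Gaussian trigonometric polynomial. Modulo $\mathbb Z^2$, the measure $\mu_A$ is uniform on the torus. The measure $\mu_B$ has a bounded density $f$, equal to $4/(1+\varepsilon)^2$ on a set of area $\varepsilon^2$.

Substituting $\mathbf x_i=\mathbf x_1+\mathbf y_i$ shows that $I_q(B)/I_q(A)$ is an average of the continuous function
$$(\mathbf y_2,\dots,\mathbf y_q)\mapsto\int f(\mathbf x)\prod_{i=2}^qf(\mathbf x+\mathbf y_i)\,\mathrm d\mathbf x.$$
As $\kappa\to\infty$, the averaging measure concentrates at the origin, so the ratio tends to $\int f^q$. By Lemma 4, any valid constant is at least $4\varepsilon^{2/q}/(1+\varepsilon)^2$. Let $q\to\infty$ and then $\varepsilon\to0$.

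2. Place the centre of $B$ at the origin, and write $A=A_0+\mathbf z$ with $A_0=-A_0$. Then $B$ contains both $A_0+\mathbf z$ and $A_0-\mathbf z$, and hence $A_0$. By stationarity, we may assume that $A=A_0$.

Let $P$ be given by Proposition 2, and put $A'=P^{-1}A$. Then $B\subset A'$ and $\nu(A')\le2\nu(B)$, so $\mu_B\le2\mu_{A'}$. As $P$ does not increase distances, Lemma 3 gives
$$\Lambda(\mu_B)\le2\Lambda(\mu_{A'})\le2\Lambda(\mu_A).$$

For optimality, take $C=Z^{1/q}$ and the regions (5). As $\varepsilon\to0$, the quantities $I_q(\lambda A_\varepsilon)$ and $I_q(\lambda B_\varepsilon)$ converge to
$$\int_{\mathbb R^q}\exp\Big(-\frac{\lambda^\psi}{2q^2}\sum_{i<j}|x_i-x_j|^\psi\Big)\prod_{i=1}^qf(x_i)\,\mathrm dx_i,$$
with $f$ uniform and $f=f_0$, respectively. Substitute $x_i=x_1+y_i/\lambda$ for $i\ge2$. By dominated convergence, as $\lambda\to\infty$ this integral is asymptotic to $b\,\lambda^{1-q}\int f^q$, where $b\in(0,\infty)$ depends only on $q$ and $\psi$.

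Since $\int f_0^q=2^q/(q+1)$, Lemma 4 shows that any valid constant is at least $2(q+1)^{-1/q}$. This tends to $2$ as $q\to\infty$. ∎

## 5 Conclusion

Spatial sub-additivity of variance cannot be extended from disks and squares to all convex regions, for any stationary model with a continuous non-constant covariance. What survives is a sharp quantitative statement. In the finite-variance wind models of Koch (2019b) with a power variogram, a convex enlargement can destroy any fraction of the diversification benefit below $1-c(\psi)$, and never more than $1-c(\psi)$. For ES and non-decreasing integrable damage, the optimal factor for the risk loading is $4$ over all Brown–Resnick fields. It is $2$ for isotropic non-decreasing variograms and centrally symmetric regions.

Three questions are left open. The examples for ES use $\alpha\to1$ and $\xi\to0$, so they do not give the best constant for a fixed level and fixed margins. For isotropic non-decreasing variograms and convex regions without symmetry, we only know that the optimal factor for ES lies in $[2,4]$. Finally, we have not determined the largest possible value of the ratio $\mathcal R_2(B,C)/\mathcal R_2(A,C)$ itself.
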